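# Guaranteed throughput of single-round matching with random thinning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Single-round matching algorithms for data center networks thin the graph of backlogged pairs at random, and then let each sender choose a receiver from local information. They have been compared on random graphs and under independent arrivals. This article asks what load they sustain on $N$ hosts under *every* arrival process with well-defined rates, including synchronized bursts. We consider algorithms that use no queue lengths, memory, host names or shared randomness, that select from the two-hop neighborhood in the thinned graph, and that accept grants uniformly. The best guarantee in this class is $\Theta(N^{-1/4})$. It is attained by thinning to degree $\sqrt N$ and tossing a coin between uniform and greedy selection. The best degree-biased rule with a degree cap guarantees $\Theta(N^{-1/3})$, and uniform selection guarantees $\Theta(N^{-1/2})$. The recently proposed two-choice greedy algorithm guarantees the least: for even $N\ge4$, periodic traffic of load $2/(N-1)$ destabilizes it. The main tool is a static graph parameter that determines the guarantee within a factor of six. Sampling the two choices in proportion to backlog raises the two-choice guarantee to at least $1/3$.

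## I. Introduction

A data center scheduler must repeatedly match senders to receivers, with little time for coordination. Mohanty et al. [1] proposed doing so in one exchange of messages. Each sender notifies a random subset of the receivers for which it holds data. Each receiver reports how many notifications it got, and each sender makes one choice, biased toward small counts.

Their recommended algorithm, 2CGS, notifies two receivers and chooses the one with the smaller count. On dense random graphs it matches about 73% of the hosts, against 63% for uniform selection. In simulations with independent Poisson arrivals, it is also stable at higher loads.

Applications need not produce independent arrivals. In an *incast*, many senders obtain data for one receiver at the same moment. It is therefore natural to ask whether thinning and degree bias still enlarge the stability region when the traffic pattern is unknown, and how much one should then thin.

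The ranking of the two algorithms turns out to be reversed. The guarantee of 2CGS is about twice that of a scheduler serving one pair at a time, at best, whereas uniform selection is polynomially better. Thinning nevertheless helps. With the right degree cap, it yields a polynomially larger guarantee than any degree-based rule achieves without it.

### A. Related Work

Dai and Prabhakar [2] showed that maximal matchings guarantee load $1/2$ for all arrivals obeying a strong law of large numbers. We adopt their traffic model and their notion of stability. Parallel iterative matching [3] needs logarithmically many rounds to reach maximality, and dcPIM [4] stops after a fixed number.

Gong et al. [5] obtained load $1/2$ in one round, for i.i.d. and Markovian arrivals, by sampling one receiver in proportion to backlog. They observed that an averaged form of maximality suffices. Lemma 1 uses the quadratic drift argument of this literature, and Theorem 6 extends the sampling idea of [5] to several choices. For greedy maximal scheduling, Joo, Lin and Shroff [6] characterized the guaranteed throughput by a static quantity, using arrivals that track the service. Theorem 1 is in the same spirit, but concerns randomized algorithms whose matchings can be far from maximal.

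Polynomial losses are known for the size of a single matching. Dobzinski, Nisan and Oren [7] gave an $O(N^{1/(r+1)})$-approximation using $r$ rounds of uniform proposals. Mehra, Mukhopadhyay and Shah [8] showed that this exponent is tight for that algorithm. They also proved that a central planner making $Nk$ non-adaptive demand queries achieves ratio $\Theta(\sqrt{N/k})$. Lemma 2 uses a version of the hidden-item construction of [7]. Lemma 3 uses indistinguishable local views, as do the lower bounds of Kuhn, Moscibroda and Wattenhofer [9]. These three works do not treat queues, and [1] studies stability only by simulation.

### B. Contributions

- *A static characterization.* For label-invariant algorithms that see only which queues are nonempty and satisfy a mild progress condition, one graph parameter determines the guaranteed throughput within a factor of six (Theorem 1).
- *The optimum for one round.* No algorithm in the class of Definition 2 guarantees more than $O(N^{-1/4})$, and a rule using only reported degrees attains this order (Theorems 2 and 3).
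- *The optimal amount of thinning.* With degree cap $k$, the best degree-based rule guarantees $\Theta(\min\{\sqrt{k/N},1/\sqrt k\})$ (Theorem 3).
- *The algorithms of [1].* We obtain the first three rows of Table I, and repair 2CGS by changing only how it samples (Corollary 2 and Theorems 4–6).

**Table I.** Guaranteed throughput under Assumption 1.

| Selection rule | Degree cap | Guarantee |
|---|---|---|
| Greedy, including 2CGS ($N$ even) | any $k\ge2$ | $\Theta(N^{-1})$ |
| Uniform, as in one-round dcPIM | any $k$ | $\Theta(N^{-1/2})$ |
| DB$(-1)$, order-optimal among DB$(\alpha)$, $\alpha\le0$ | $\lceil N^{1/3}\rceil$ | $\Theta(N^{-1/3})$ |
| Mixed, order-optimal within Definition 2 | $\lceil N^{1/2}\rceil$ | $\Theta(N^{-1/4})$ |

The stability results cover independent Poisson arrivals. The instability results use deterministic synchronized bursts, which are periodic in Theorem 4 and slowly growing elsewhere. They do not contradict the simulations of [1].

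**Notation.** For a matrix $P$ indexed by senders $u$ and receivers $v$, we write $P_u$ and $P_v$ for its row and column sums, and $P_*$ for the sum of all entries. Constants in asymptotic statements about $N$ are absolute.

## II. System Model

### A. Mathematical abstraction

There are $N\ge2$ senders and $N$ receivers, and time is slotted. Each pair $(u,v)$ has a queue of unit packets, initially empty. Let $Q(t)$ be the matrix of queue lengths after the arrivals of slot $t$. The pairs with nonempty queues form the *feasible graph*. In each slot, the algorithm chooses a matching in this graph, and each matched pair sends one packet.

**Assumption 1 (Traffic).** The arrivals are independent of the algorithm's random choices. The cumulative arrival matrix satisfies $A(t)/t\to\lambda$ almost surely, for a deterministic matrix $\lambda$.

The *load* is the largest row or column sum of $\lambda$.

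### B. Problem formulation

**Definition 1.** An algorithm is *stable* under given traffic if $Q(t)/t\to0$ almost surely. Its *guaranteed throughput* $\rho^*$ is the supremum of those $\rho$ for which it is stable under all traffic of load at most $\rho$.

We write $y_{uv}$ for the probability that $(u,v)$ is matched in a given state. Thus $y_u$ and $y_v$ are the probabilities that $u$ and $v$ are matched, and $y_*$ is the mean matching size.

**Assumption 2 (Graph-based algorithm).** The law of the matching depends only on the current feasible graph, and commutes with relabeling the senders and the receivers. Moreover, for every pair $e$, if the graph has an edge other than $e$, then with positive probability so does the matching.

## III. Bipartite matching algorithms

### A. Single-round algorithms

We keep the four stages of [1], and leave the thinning and selection rules free. Both may depend on $N$.

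**Definition 2 (Single-round algorithm).** In each slot, the nodes use fresh independent randomness to perform the following stages.

- **NOTIFY.** A sender of feasible degree $d\ge1$ draws $K\in\{0,\dots,d\}$ from a law depending on $d$. It notifies a uniformly random set of $K$ neighbors. The notified pairs form the *intention graph*. We put $p(d)\triangleq\mathbb E K/d$ and require $0<p(d)\le p(1)$.
- **REQ.** Each receiver returns the list of its notifiers to each of them.
- **GRANT.** Every sender with $K\ge1$ grants exactly one notified receiver. The probabilities may be any function of its feasible degree and its two-hop neighborhood in the intention graph that is invariant under relabeling.
- **ACCEPT.** Every receiver holding a grant accepts one uniformly at random.

The condition on $p$ holds for every thinning scheme in [1] that ever sends a notification. In particular, it holds for Bernoulli thinning and for $\max(k)$ thinning, in which $K=\min\{d,k\}$ with $1\le k\le N$. The case $k=N$ means no thinning.

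*Remark 1.* Single-round algorithms satisfy Assumption 2. To check its last condition, let $e=(u,w)$. Any sender other than $u$ that has an edge is matched with positive probability. If there is no such sender, the graph is a star centered at $u$, whose edges are served with equal positive probabilities.

### B. Selection rules

A selection rule is *degree-based* if it reads only the lengths of the returned lists, which we call the reported degrees. The rule DB$(\alpha)$ of [1] chooses a notified receiver with probability proportional to its reported degree raised to the power $\alpha$. Thus DB$(0)$ is uniform selection. Greedy selection, DB$(-\infty)$, chooses uniformly among the receivers of smallest reported degree. The 2CGS algorithm is DB$(-\infty)$ with $\max(2)$ thinning.

**Definition 3 (Mixed selection).** Each sender tosses its own fair coin. It uses uniform selection on heads and greedy selection on tails.

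A degree-based rule is *monotone* if the probability of choosing $v$ does not fall when the reported degree of $v$ decreases, or when that of another receiver increases. Mixed selection is monotone, as is DB$(\alpha)$ for every $\alpha\in[-\infty,0]$.

**Problem 1.** Find the largest guaranteed throughput of a single-round algorithm, together with thinning and selection rules that attain it.

## IV. Performance analysis

### A. From queues to graphs

A maximal matching serves an endpoint of every edge. The following parameter relaxes this property: neglecting both endpoints is excused when the matching as a whole is large.

**Definition 4.** The *maximality index* of an algorithm satisfying Assumption 2 is
$$
\kappa\triangleq\min_{H}\ \min_{(u,w)\in H}\Big(y_u(H)+y_w(H)+\frac{y_*(H)}N\Big),
$$
where $H$ ranges over the feasible graphs with at least one edge.

*Remark 2.* Let $\mu(H)$ be the size of a maximum matching of $H$. Summing over the edges of such a matching gives $\mu(H)\kappa\le 2y_*+\mu(H)y_*/N$. Hence
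$$
y_*(H)\ge\kappa\,\mu(H)/3. \tag{1}
$$

**Lemma 1.** *Suppose that the law of the matching is a function of the current state $Q$. Let $a,b,c\ge0$ and $\gamma>0$ be such that, in every state,*
$$
\sum_{u,v}Q_{uv}\big(a\,y_u+b\,y_v+c\,y_*/N\big)\ge\gamma Q_* .
$$
*Then $\rho^*\ge\gamma/(a+b+c)$.*

*Proof.* Define the positive semidefinite bilinear form
$$
B(P,P')\triangleq a\sum_uP_uP'_u+b\sum_vP_vP'_v+\frac cN P_*P'_* .
$$
If the load is at most $\gamma/(a+b+c)$, then $B(Q,\lambda)\le\gamma Q_*\le B(Q,y(Q))$ in every state.

Put $X(t)=\sum_{s<t}(\lambda-y(Q(s)))$. The cumulative departures minus $\sum_{s<t}y(Q(s))$ form a martingale with bounded increments. Together with Assumption 1, this gives $Q(t)-X(t)=o(t)$ almost surely. Consequently,
$$
B(X(t+1),X(t+1))-B(X(t),X(t))=2B\big(Q(t),\lambda-y(Q(t))\big)+o(t)\le o(t).
$$
Summing gives $B(X(t),X(t))=o(t^2)$, and hence $B(Q(t),Q(t))=o(t^2)$. By the Cauchy–Schwarz inequality, $B(Q,Q)\ge(a+b+c)Q_*^2/N$. Thus $Q_*(t)=o(t)$. ∎

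**Theorem 1.** *Under Assumptions 1 and 2, $\ \kappa/3\le\rho^*\le2\kappa$.*

For the upper bound, we keep a worst graph in place by feeding each edge as fast as it is served. One edge is fed slightly faster. Its endpoints stay fixed, while the other hosts rotate through the remaining roles and so share the load.

*Proof.* The lower bound is trivial if $\kappa=0$. Otherwise it is Lemma 1 with $a=b=c=1$ and $\gamma=\kappa$.

For the upper bound, let $H$ and $e_0=(u,w)$ attain $\kappa$, write $y=y(H)$, and fix $\delta>0$. Let $\sigma$ fix $u$ and $w$, and permute the other $N-1$ senders and the other $N-1$ receivers cyclically.

*Arrivals.* Divide time into frames, where frame $j\ge1$ has length $T_j=j_0+j$ and $j_0$ is large. For $T=T_j$, put $s=\lceil T^{2/3}\rceil$ and $T'=T-\lceil T^{3/4}\rceil$. At the start of frame $j$:

- the pair $\sigma^je$ receives $\lceil y_eT'\rceil+s$ packets, for each $e\in H\setminus\{e_0\}$;
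- the pair $e_0$ receives $\lceil(y_{e_0}+\delta)T\rceil$ packets.

Each frame is asymptotically negligible compared with the elapsed time, and the residues of $j$ modulo $N-1$ occupy equal fractions of time. Assumption 1 therefore holds, with $\lambda$ equal to the average of the $N-1$ rotations of $y$, plus $\delta$ in position $e_0$.

The loads of $u$ and $w$ are $y_u+\delta$ and $y_w+\delta$. Every other node has load at most $y_*/(N-1)\le2y_*/N$. Hence the load is at most $2\kappa+\delta$.

*One frame.* Call a state *clean* if all queues other than $e_0$ are empty, and suppose that the state preceding frame $j$ is clean. Until some queue empties, the feasible graph is $\sigma^jH$. The matchings can therefore be coupled with $T'$ independent runs of the algorithm on $\sigma^jH$.

By Hoeffding's inequality, except with probability $2N^2e^{-2T^{1/3}}$, the number of these runs that serve $\sigma^je$ differs from $y_eT'$ by less than $s$, for every $e$. On this event, no queue of $\sigma^jH$ empties during the first $T'$ slots. At most $(2s+1)N^2$ packets then remain outside $e_0$.

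There are finitely many graphs, so Assumption 2 gives an $\epsilon>0$ such that each further slot serves one of these packets with conditional probability at least $\epsilon$, as long as any remain. At least $T^{3/4}$ slots are left, and $s=o(T^{3/4})$. By a Chernoff bound, for large $T$ the frame ends clean, except with further probability $e^{-\epsilon T^{3/4}/8}$.

When neither exception occurs, the queue $e_0$ gains at least $\delta T-s-\lceil T^{3/4}\rceil\ge\delta T/2$ packets during the frame.

*All frames.* The failure probabilities are summable in $j$. For large $j_0$, all frames succeed with probability at least $1/2$, and then $Q_{e_0}$ grows linearly. Thus $\rho^*\le2\kappa+\delta$, and $\delta$ was arbitrary. ∎

### B. Limits of a single round

There are two obstacles. A sender that notifies few neighbors overlooks a useful edge. Senders that notify many neighbors make an idle receiver look busy.

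**Lemma 2.** *Let $n=\lfloor N/2\rfloor$ and $1\le d\le n$. Every single-round algorithm satisfies $\kappa\le3(d/n+p(d))$.*

*Proof.* Join each of $n$ senders to the same $d-1$ receivers and to one private receiver. This graph has $\mu=n$. A private edge can be matched only if it is notified, so $y_*\le d+np(d)$. Now apply (1). ∎

**Lemma 3.** *Let $R\ge2$ and $D,d\ge1$ be integers with $RD+d\le N$. Every single-round algorithm satisfies*
$$
\kappa\le\frac2R+\frac Dd+\frac2{Dp(d)}+Re^{-Dp(d)/8}+\frac{d+R}N .
$$

*Proof.* Write $p=p(d)$. We construct a random feasible graph.

- A set $W$ of $d$ receivers contains a distinguished receiver $w$. Each of $D$ senders, called *decoys*, is joined to all of $W$.
- A sender $u$ is joined to $w$ and to $R-1$ receivers outside $W$, called *traps*.
- Each trap has $D$ senders of its own. Each is joined to it with probability $p/p(1)$ and is otherwise isolated.
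- Each receiver of $W\setminus\{w\}$ has one sender of its own, which is joined to it with probability $p(R)/p(1)$ and is otherwise isolated.

All these choices are independent. The construction uses $RD+d$ senders and $d+R-1\le N$ receivers. Probabilities below are taken over both the graph and the algorithm.

*The view of $u$.* The $R$ neighbors of $u$ have disjoint sets of other notifiers, whose sizes are independent $\mathrm{Bin}(D,p)$ variables. The notified set of $u$ is independent of these sizes, and is uniform given its cardinality. The neighbors are therefore exchangeable in the view of $u$, and $u$ grants $w$ with probability at most $1/R$.

*The view of a decoy.* Each receiver in $W$ has at most one notifier that is not a decoy; for $w$, this is $u$. These notifiers are distinct and are present independently, each with probability $p(R)$. The edges from $u$ to the traps lie outside a decoy's two-hop neighborhood. The receivers of $W$ are therefore exchangeable in the view of a decoy, which grants $w$ with probability at most $1/d$. It follows that
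$$
\mathbb E\,y_w\le1/R+D/d .
$$

*Collisions at the traps.* Every notifier of a trap other than $u$ has only that neighbor, and so must grant it. By a Chernoff bound, every trap has at least $Dp/2$ such notifiers, except with probability $Re^{-Dp/8}$. Since acceptance is uniform,
$$
\mathbb E\,y_u\le1/R+2/(Dp)+Re^{-Dp/8}.
$$

Finally, $y_*\le d+R$ for every realization. Some realization of the graph, with the edge $(u,w)$, therefore satisfies the claimed bound. ∎

**Theorem 2.** *Let $N\ge32$. Every single-round algorithm in the sense of Definition 2 satisfies*
$$
\rho^*\le\frac{82}{\lfloor(N/2)^{1/4}\rfloor}.
$$

*Proof.* Put $R=\lfloor(N/2)^{1/4}\rfloor\ge2$ and $d=R^3$, so that $n\ge R^4$. If $p(d)\le1/R$, Lemma 2 gives $\kappa\le6/R$.

Otherwise, apply Lemma 3 with $D=R^2$. Here $RD+d=2R^3\le N$ and $Dp(d)>R$. Since $R^2e^{-R/8}\le35$, the five terms sum to at most $(2+1+2+35+1)/R=41/R$. In both cases, Theorem 1 completes the proof. ∎

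### C. Mixed selection

Fix a feasible graph and a sender $u$ of degree $d\ge1$, and let $S$ be its notified set. For each neighbor $v$, we use two quantities.

- $Y_v$ is one plus the number of other senders notifying $v$. It is the degree that $v$ reports if $v\in S$, and the family $(Y_v)$ is independent of $S$.
- $g_v$ is the conditional probability, given the intention graph, that a sender other than $u$ grants $v$.

The notifications of $u$ affect the decisions of other senders. The next lemma shows that this dependence has a favorable sign.

**Lemma 4.** *Under $\max(k)$ thinning, the following hold for every neighbor $v$ of $u$.*

*(a) If $\mathcal E$ is an increasing event determined by the set $S\setminus\{v\}$, then $P(v\in S,\ \mathcal E^c)\ge p(d)(1-P(\mathcal E))$.*

*(b) If the selection rule is monotone, then $\mathbb E[g_v\mid v\in S]\le y_v$.*

*Proof.* Define $S^v=S$ if $v\in S$. Otherwise, obtain $S^v$ by replacing a uniformly chosen element of $S$ with $v$. Then $S^v$ has the law of $S$ given $v\in S$, and $S^v\setminus\{v\}\subseteq S\setminus\{v\}$. Hence $P(\mathcal E\mid v\in S)\le P(\mathcal E)$, which proves (a).

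For (b), fix the other senders' notifications. Passing from $S^v$ to $S$ does not increase the degree of $v$, and does not decrease any other receiver's degree. Every other sender thus becomes at least as likely to grant $v$. Grants are independent given the intention graph, so $g_v$ does not decrease. Therefore $\mathbb E[g_v\mid v\in S]\le\mathbb E g_v\le y_v$. ∎

**Theorem 3.** *For $1\le k\le N$, let $\varphi(k)\triangleq\min\{\sqrt{k/N},\,1/\sqrt k\}$.*

*(a) Mixed selection with $\max(k)$ thinning has $\kappa\ge\varphi(k)/10$, and hence $\rho^*\ge\varphi(k)/30$.*

*(b) Every single-round algorithm with $\max(k)$ thinning has $\rho^*=O(\varphi(\min\{k,N^{2/3}\}))$. If its selection rule is degree-based, then $\rho^*=O(\varphi(k))$.*

*Remark 3.* The two halves of the rule protect different nodes. Uniform selection serves receivers with many notifiers, while greedy selection serves senders that see a receiver with few.

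*Proof.* (a) Fix an edge $(u,w)$, and let $d$ be the feasible degree of $u$. Call a neighbor $v$ *light* if $Y_v\le\sqrt k$, and *heavy* otherwise.

*Case 1: $d>\sqrt{kN}$.* For each neighbor $v$, sender $u$ uses uniform selection and grants $v$ with probability $1/(2d)$. Given this event, the intention graph has its law conditional on $v\in S$. The grant is accepted if no other sender grants $v$. By Lemma 4(b),
$$
y_u\ge\frac1{2d}\sum_{v\sim u}(1-y_v)\ge\frac12\Big(1-\frac{y_*}d\Big).
$$
So either $y_u\ge1/4$, or $y_*/N\ge d/(2N)\ge\frac12\sqrt{k/N}$.

*Case 2: $w$ is heavy with probability at least $1/2$.* A heavy $w$ has $Y_w\ge2$, so it has $Y_w-1>\sqrt k/2$ other notifiers. Given the intention graph, they grant $w$ independently, each with probability at least $1/(2k)$. Thus
$$
y_w\ge\tfrac12\big(1-e^{-1/(4\sqrt k)}\big)\ge\frac1{10\sqrt k}.
$$

*Case 3: $d\le\sqrt{kN}$, and $w$ is light with probability at least $1/2$.* Here $p(d)=\min\{1,k/d\}\ge\sqrt{k/N}$. Condition on any realization of the other senders' notifications for which $w$ is light. Let $\mathcal E$ be the event that $S\setminus\{w\}$ contains a light receiver, and let $\theta$ be its conditional probability.

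On $\mathcal E$, greedy selection grants a light receiver, which accepts with probability at least $1/\sqrt k$. On $\{w\in S\}\cap\mathcal E^c$, greedy selection grants $w$, so $w$ is matched. By Lemma 4(a), the conditional probabilities that $u$ and $w$ are matched sum to at least
$$
\frac12\Big(\frac\theta{\sqrt k}+(1-\theta)\sqrt{k/N}\Big)\ge\frac{\varphi(k)}2 .
$$
Hence $y_u+y_w\ge\varphi(k)/4$.

In all cases, $y_u+y_w+y_*/N\ge\varphi(k)/10$. Theorem 1 gives the bound on $\rho^*$.

(b) By Theorem 1, it suffices to bound $\kappa$, and we may take $N$ large. If $k\le\sqrt N$, Lemma 2 with $d=\lceil\sqrt{kN}\rceil$ gives $\kappa=O(\sqrt{k/N})$.

Suppose that $k>\sqrt N$, and put $\ell=\min\{k,N^{2/3}\}$. Apply Lemma 3 with $R=D=\lfloor\sqrt{\ell/2}\rfloor$ and $d=R^2$. Since $p(d)=1$ and $R^3\le N$, every term is $O(1/R)$. Thus $\kappa=O(1/\sqrt\ell)$.

For a degree-based rule, use the same construction with $\ell=k$. Now $p(1)=p(R)=p(d)=1$, so the graph is deterministic and no edge is thinned. Merge the $d-1$ private senders of $W\setminus\{w\}$ into one sender, whose degree is below $k$. No reported degree changes, so the bounds on $y_u$ and $y_w$ still hold. Every edge now meets one of the $R-1$ traps or one of $R+2$ senders. Hence $y_*/N\le(2R+1)/N=O(1/R)$, and $\kappa=O(1/\sqrt k)$. ∎

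**Corollary 1.** *The largest guaranteed throughput of a single-round algorithm is $\Theta(N^{-1/4})$. Mixed selection with $\max(\lceil\sqrt N\rceil)$ thinning attains this order, and $\max(k)$ thinning can attain it only if $k=\Theta(\sqrt N)$. Without thinning, every degree-based rule has $\rho^*=O(N^{-1/2})$.*

*Remark 4.* By (1), mixed selection finds a matching of mean size at least $\varphi(k)\mu(H)/30$ in every graph $H$. For $k\le\sqrt N$, this is an $O(\sqrt{N/k})$-approximation. The graph of Lemma 2 shows that even a maximum matching of the intention graph has no better worst-case order. At $k=\lceil\sqrt N\rceil$, the ratio is $O(N^{1/4})$, for which the algorithm of [7], [8] needs three rounds. The cost is up to $\lceil\sqrt N\rceil$ notifications per sender.

### D. Uniform selection: $\alpha=0$

Under DB$(0)$ with any $\max(k)$ thinning, the senders grant independent uniform feasible neighbors. The matching therefore has the same law as under mixed selection with $k=1$. Both parts of Theorem 3 apply.

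**Corollary 2.** *For every $k$, DB$(0)$ with $\max(k)$ thinning has $\rho^*=\Theta(N^{-1/2})$.*

### E. Greedy selection: $\alpha=-\infty$

Greedy senders ignore a popular receiver whenever they have another option, even if that receiver is idle. This leads to instability under traffic with a fixed period.

**Theorem 4.** *Let $N\ge4$ be even and let $k\ge2$. Greedy selection with $\max(k)$ thinning, and in particular 2CGS, satisfies*
$$
\frac1N\le\rho^*\le\frac2{N-1}.
$$
*It is unstable under deterministic periodic traffic of load $2/(N-1)$.*

*Remark 5.* For the system size $N=144$ used in [1], this load is below $1.4\%$.

*Proof.* At least one packet is served whenever $Q\ne0$. Lemma 1 with $a=b=0$, $c=1$ and $\gamma=1/N$ gives the lower bound.

For the upper bound, split the senders into equal halves $U_0$ and $U_1$. Fix a receiver $w$, and index the others by residues modulo $N-1$. For an integer $m$ to be chosen, use frames of length $T=N^2m$. At the start of frame $j$, every sender in $U_i$ receives $m$ packets for $w$, and $2Nm$ packets for the receiver with index $2j+i$. We call the latter receiver its trap.

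A trap receives $T$ packets, and each receiver other than $w$ is a trap in two of every $N-1$ frames. Its load is thus $2/(N-1)$. The load of $w$ is $1/N$, and that of a sender is $2/N+1/N^2\le2/(N-1)$.

Consider first an auxiliary system in which the $N$ queues for $w$ never empty. In a frame that inherits no trap packets, each sender has degree at most two, so nothing is thinned. Receiver $w$ reports degree $N$, and each trap reports at most $N/2$. Every sender holding trap packets therefore grants its trap. Each trap serves one packet per slot and empties exactly at the end of the frame. By induction, this describes every frame.

Let $Z_j$ count the slots of frame $j$ in which some sender has no trap packets left. The variables $Z_j$ are i.i.d., and $w$ receives grants only in these slots. Until the first such slot, each trap serves a uniform member of its half. By the law of large numbers, for fixed $N$ and $\eta>0$, the probability that some sender finishes within $(1-\eta)T$ slots tends to zero as $m\to\infty$. Hence $\mathbb EZ_j=o(T)$, and we can choose $m$ with $\mathbb EZ_j<m$.

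The random walk $\sum_{i\le j}(m-Z_i)$ has positive drift. With positive probability, it is positive for all $j\ge1$ and grows linearly. Couple the true system with the auxiliary one until a queue for $w$ empties. While they agree, each such queue holds at least $\sum_{i\le j}(m-Z_i)$ packets throughout frame $j$. On the stated event, the systems therefore agree forever, and these queues grow linearly. ∎

### F. An optimal exponent: $\alpha=-1$

The problem of tuning $\alpha$ was posed in [1] for random graphs. Its worst-case counterpart has the following answer, which shows that no exponent does as well as mixing the two extremes.

**Theorem 5.** *Uniformly in $\alpha\in[-\infty,0]$ and $k$, DB$(\alpha)$ with $\max(k)$ thinning has $\rho^*=O(N^{-1/3})$. For $\alpha=-1$ and $k=\lceil N^{1/3}\rceil$, it has $\rho^*\ge1/(96k)$.*

*Proof.* By Theorem 1, it suffices to bound $\kappa$.

*Upper bound.* Let $N$ be large and put $R=\lfloor N^{1/3}\rfloor$. In both graphs below, a trap is a neighbor of $u$ with $R-1$ further senders of degree one. It accepts a grant from $u$ with probability $1/R$.

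If $-1\le\alpha\le0$, join $u$ to $R^2$ traps and to a private receiver $w$. With $K=\min\{k,R^2+1\}$, the probability that $u$ grants $w$ is
$$
\frac K{R^2+1}\cdot\frac1{1+(K-1)R^\alpha}\le\frac1R,
$$
because $1+(K-1)R^\alpha\ge K/R$. Thus $y_w\le1/R$, $y_u\le2/R$ and $y_*\le R^2+1$, so $\kappa=O(1/R)$.

If $\alpha<-1$ and $k<R$, Theorem 3(b) gives the claim.

If $\alpha<-1$ and $k\ge R$, join $u$ to $R-1$ traps and to $w$. Join $w$ to $R-1$ further senders, each of which also has $R-1$ private receivers. Nothing is thinned. All neighbors of $u$ have degree $R$, so $u$ grants $w$ with probability $1/R$. Each other neighbor of $w$ grants it with probability at most $1/(R(R-1))$. Thus $y_w\le2/R$, $y_u\le2/R$ and $y_*\le2R$, so again $\kappa=O(1/R)$.

*Lower bound.* Let $\alpha=-1$ and $k=\lceil N^{1/3}\rceil$, so that $N\le k^3$. We show that $\kappa\ge1/(32k)$. Fix an edge $(u,w)$, and use the notation of Section IV-C.

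A receiver with $m\ge1$ notifiers is granted by each with probability at least $1/(mk)$. Given the intention graph, it is therefore matched with probability at least
$$
1-e^{-1/k}\ge1/(2k). \tag{2}
$$
Again given the intention graph, let $s_v$ be the probability that a grant from $u$ to $v\in S$ would be accepted. Then $s_v\ge\max\{1/Y_v,\,1-g_v\}$. Put
$$
Z=\sum_{v\in S}\frac1{Y_v},\qquad F=\sum_{v\in S}\frac{s_v}{Y_v}.
$$
By the Cauchy–Schwarz inequality, $F\ge\sum_{v\in S}Y_v^{-2}\ge Z^2/k$. The conditional probability that $u$ is matched is thus
$$
F/Z\ge\max\big\{Z/k,\ \sqrt{F/k}\big\}. \tag{3}
$$

Suppose first that $d\le k^2$, so that $p(d)\ge1/k$. If $P(Y_w\ge2)\ge1/2$, then (2) gives $y_w\ge1/(4k)$. Otherwise, condition on a realization of the other senders' notifications with $Y_w=1$. Let $\mathcal E$ be the event $\sum_{v\in S\setminus\{w\}}1/Y_v>1$, and let $\theta$ be its conditional probability.

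On $\mathcal E$, sender $u$ is matched with probability at least $1/k$, by (3). On $\{w\in S\}\cap\mathcal E^c$, it grants $w$ with probability at least $1/2$. By Lemma 4(a), the conditional probabilities that $u$ and $w$ are matched sum to at least $\theta/k+(1-\theta)/(2k)\ge1/(2k)$. Hence $y_u+y_w\ge1/(4k)$.

Suppose next that $d>k^2$, so that $|S|=k$. We may assume $y_*/N<1/(32k)$, which implies $y_*<d/32$. Let $v$ be a uniform element of $S$. Lemma 4(b), together with the fact that there are at most $Nk$ notifications, gives
$$
\mathbb Eg_v\le y_*/d\le1/32,\qquad\mathbb E(Y_v-1)\le Nk/d\le k^2 .
$$
Call an element of $S$ *bad* if $g_v>1/2$ or $Y_v>16k^2$. By Markov's inequality, the expected fraction of bad elements is at most $1/8$. With probability at least $3/4$, at most half of $S$ is therefore bad. In that case,
$$
F\ge\frac k2\cdot\frac12\cdot\frac1{16k^2}=\frac1{64k}.
$$
Now (3) gives $y_u\ge\frac34\cdot\frac1{8k}\ge\frac1{32k}$. ∎

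### G. Backlog-proportional thinning

The preceding losses disappear if thinning may use the sender's own queue lengths. The messages and the selection rule need not change.

**Definition 5.** Under *proportional $k$-thinning*, each sender with $Q_u>0$ draws $k$ receivers independently, choosing $v$ with probability $Q_{uv}/Q_u$. It notifies the distinct receivers drawn.

This scheme lies outside Definition 2. For $k=1$, it is the sampling step of [5].

**Theorem 6.** *Proportional $k$-thinning with any monotone selection rule has $\rho^*\ge1/(k+1)$. In particular, 2CGS with its two choices drawn in this way has $\rho^*\ge1/3$ for every $N$.*

*Proof.* Fix a state $Q$ and a sender $u$ with $Q_u>0$. Suppose that its $i$th draw is $v$, and replace that draw by a fresh one. This does not increase the degree of $v$, and does not decrease any other receiver's degree. As in Lemma 4(b), it follows that
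$$
P(\text{another sender grants }v\mid\text{the $i$th draw of $u$ is }v)\le y_v .
$$
If $u$ is unmatched, then some receiver it drew was granted by another sender. A union bound over the draws gives
$$
1-y_u\le k\sum_v\frac{Q_{uv}}{Q_u}\,y_v .
$$
Multiplying by $Q_u$ and summing over $u$ yields $\sum_{u,v}Q_{uv}(y_u+ky_v)\ge Q_*$. Lemma 1 applies with $a=\gamma=1$, $b=k$ and $c=0$. ∎

## V. Conclusion

We determined, up to constant factors, the load that the single-round algorithms of Definition 2 can guarantee under all traffic obeying a strong law. The optimum is of order $N^{-1/4}$, and reported degrees suffice to attain it. The best degree cap, of order $\sqrt N$, balances the risk of overlooking an idle receiver against the risk of making one appear busy. Greedy selection with two uniform choices performs well on random graphs, but guarantees only order $1/N$. Drawing the two choices in proportion to backlog restores a constant guarantee.

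Two questions remain open. Our instability proofs rely on synchronized arrivals, and we do not know whether 2CGS can be unstable at arbitrarily small load under independent Poisson arrivals with unequal rates. We also do not know whether shared randomness, or a payload in the notifications, can improve the exponent $1/4$ without the use of queue lengths.

## References

[1] M. Mohanty, G. Bolar, P. Patil, A. Ganesh, J.-F. Chamberland, and P. Parag, "Bipartite matching under communication constraints," arXiv:2604.10744, 2026.

[2] J. G. Dai and B. Prabhakar, "The throughput of data switches with and without speedup," in *Proc. IEEE INFOCOM*, 2000.

[3] T. E. Anderson, S. S. Owicki, J. B. Saxe, and C. P. Thacker, "High-speed switch scheduling for local-area networks," *ACM Trans. Comput. Syst.*, vol. 11, no. 4, 1993.

[4] Q. Cai, M. T. Arashloo, and R. Agarwal, "dcPIM: Near-optimal proactive datacenter transport," in *Proc. ACM SIGCOMM*, 2022.

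[5] L. Gong, J. Xu, L. Liu, and S. T. Maguluri, "QPS-r: A cost-effective iterative switching algorithm for input-queued switches," in *Proc. VALUETOOLS*, 2020; arXiv:1905.05392.

[6] C. Joo, X. Lin, and N. B. Shroff, "Understanding the capacity region of the greedy maximal scheduling algorithm in multihop wireless networks," *IEEE/ACM Trans. Netw.*, vol. 17, no. 4, 2009.

[7] S. Dobzinski, N. Nisan, and S. Oren, "Economic efficiency requires interaction," in *Proc. ACM STOC*, 2014; arXiv:1311.4721.

[8] S. Mehra, S. Mukhopadhyay, and V. Shah, "Bipartite matching with few rounds of demand queries," arXiv:2610.18777, 2026.

[9] F. Kuhn, T. Moscibroda, and R. Wattenhofer, "Local computation: Lower and upper bounds," *J. ACM*, vol. 63, no. 2, 2016.
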